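\documentclass[a4paper,11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setenumerate[1]{label=(\roman*), ref=(\roman*)}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{state}[thm]{Statement}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{{\rm d}}
\newcommand{\ii}{{\rm i}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\wh}{\widehat}

\title{A short proof of the $k$-symplectic Pontryagin's Maximum Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $k$-symplectic Pontryagin's Maximum Principle of Barbero-Li\~n\'an and Mu\~noz-Lecanda concerns smooth autonomous control systems on a box in $\R^k$ with fixed endpoints. We give a short proof of all its conclusions, for piecewise constant or bounded measurable controls, without the original invariance assumption on the cost function. For $k\geq 2$ the momenta can be written down explicitly. They do not depend on optimality, but an example with $k=2$ and quadratic cost shows that they may be the only momenta available. For $k=1$ we insert arcs of constant control and compress time uniformly. The implicit function theorem and one separation then show that the Hamiltonian never exceeds its time average, which gives both its maximality and its constancy.
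\end{abstract}

\section{Introduction}

Barbero-Li\~n\'an and Mu\~noz-Lecanda in~\cite{BM} consider the control system
\begin{equation}
\frac{\partial \sigma^i}{\partial t^A}(\bt)=X^i_A(\sigma(\bt),u(\bt)),\qquad A=1,\dots,k,
\label{eq:system}
\end{equation}
on a box in $\R^k$, together with a cost function $F$. To each variable $t^A$ they attach a cost coordinate $q^{0_A}$ and a Hamiltonian $H_A$. Their main result~\cite[Theorem 8]{BM} is a $k$-symplectic Maximum Principle. It says that an optimal section of the extended system carries $k$ nowhere vanishing momenta which solve Hamilton's equations, and along which each $H_A$ is maximal and constant almost everywhere.

The proof in~\cite{BM} changes the control on thin slabs and builds $k$ tangent perturbation cones. Two substantial steps are taken from the classical theory: a covering property of the cones~\cite[Proposition 3.12]{BM09}, and a separate analytic proof that the maximized Hamiltonian is constant. We prove the same theorem without either step, for piecewise constant or bounded measurable controls.

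For $k\geq2$ the proof takes a few lines. The $A$th extended vector field does not move $q^{0_B}$ when $B\neq A$, so $\dd q^{0_B}$ can serve as the $A$th momentum. It follows that for $k\geq 2$ the conclusions hold along every integral section, optimal or not. One might suspect that this only exploits the wording of the nontriviality condition, and that a stronger theorem excluding such momenta remains to be proved. We show by an example with $k=2$ that this stronger statement is false.

For $k=1$ the theorem is a case of the classical Maximum Principle with fixed time and endpoints. To quote it would be to quote the whole difficulty, so we prove it, in about a page.

Some history will show what that page owes to earlier work. Either a cone of variations lies in a half-space, or the trajectory can be improved: this alternative goes back to Pontryagin and his collaborators~\cite{P62}. With needle variations the endpoint map is defined only for nonnegative widths, and for measurable controls it need not be $C^1$. One then needs a covering theorem on a cone, or an extension of the map to negative widths; see the account in~\cite{DO14}. The elementary proofs of Michel (see~\cite{BY}), Korytowski~\cite{Kor}, and Dmitruk and Osmolovskii~\cite{DO14} apply a multiplier rule to finite packets of needles, after which the multipliers have to be made independent of the packet. A self-contained proof based on the implicit function theorem and a solvability theorem for nonlinear systems is given in~\cite{MI}.

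The work closest to ours is the $v$-change of time of Dubovitskii and Milyutin~\cite{DM}, in the piecewise constant form used by Dmitruk and Osmolovskii~\cite{DO18}. There time becomes a new state, and its speeds on the different pieces become variables of an auxiliary problem. From this method we take the idea of \emph{inserting} arcs instead of overwriting the control. That insertion gives a smooth endpoint map, even for measurable controls, is pointed out in~\cite[Remark 4]{DO14}. Obtaining the constancy of the Hamiltonian from variations of time is also a known idea; see for instance~\cite{Torres}.

Our simplification is to pay for all the inserted arcs with one uniform compression of time. Each perturbation vector then becomes a velocity minus the \emph{mean} velocity, and a single inequality gives both maximality and constancy. No extra state, multiplier rule, compactness argument, Lebesgue point or topological fixed point theorem is needed.

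Section~\ref{Sec:Setting} recalls the extended problem and its Hamiltonians, and Section~\ref{Sec:PMP} contains the whole proof. Section~\ref{Sec:Example} gives the example, which the proof does not use.

Manifolds have no boundary and are smooth, as are $F$ and the $X_A$. There is no summation over $A$ or $B$. Numbered references to~\cite{BM} follow its arXiv version.

\section{The extended $k$-symplectic optimal control problem and its Hamiltonians}\label{Sec:Setting}

Let $Q$ be an $n$-dimensional manifold and $U\subset\R^l$ any set. Let $\mathbf{I}=\prod_A[t_0^A,t_f^A]$, with $t_0^A<t_f^A$, be a box with opposite corners $\bt_0$ and $\bt_f$. A control system is a $k$-tuple $\mathbf{X}=(X_1,\dots,X_k)$ of vector fields on $Q$ depending on $u\in U$. Given a \textit{cost function} $F\colon Q\times U\to\R$, the \textit{extended system} on $\wh Q=\R^k\times Q$, with coordinates $(q^{0_1},\dots,q^{0_k},q^i)$, is
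\begin{equation*}
\wh X_A=F\,\frac{\partial}{\partial q^{0_A}}+X_A,\qquad A=1,\dots,k.
\end{equation*}
Two hypotheses are imposed in~\cite{BM}.

\medskip
\textbf{Assumption 1.} ${\rm L}_{X_A}F=0$ for all $A$.

\textbf{Assumption 2.} Controls are locally constant.
\medskip

We shall not use Assumption 1. Assumption 2 is understood to allow switchings, as it must if the perturbed controls of~\cite{BM} are to satisfy it; see also Remark~\ref{Rem:reading}. We therefore fix a class $\mathcal U$ of controls $u\colon\mathbf I\to U$, which may be either of the following:
\begin{itemize}
\item the piecewise constant controls, with finitely many pieces;
\item the bounded measurable controls, meaning the measurable ones with values in a compact subset of $U$.
\end{itemize}
An \textit{integral section} of $\wh{\mathbf X}$ is a pair $(\wh\sigma,u)$, where $u\in\mathcal U$ and $\wh\sigma=(\sigma^{0_1},\dots,\sigma^{0_k},\sigma)\colon\mathbf I\to\wh Q$ is Lipschitz, such that $\partial\wh\sigma/\partial t^A=\wh X_A(\wh\sigma,u)$ almost everywhere for all $A$. Integral sections of $\mathbf X$ are defined likewise by~\eqref{eq:system}. The coordinate $\sigma^{0_A}$ accumulates the integral of $F$ in the direction $t^A$.

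\begin{state}[\textbf{Extended problem}]\label{State:ext}
Fix $q_0,q_f\in Q$. Call an integral section of $\wh{\mathbf X}$ \textit{admissible} if $\wh\sigma(\bt_0)=(\mathbf 0,q_0)$ and $\sigma(\bt_f)=q_f$. Find an admissible section that minimizes each of the costs $\sigma^{0_A}(\bt_f)$, $A=1,\dots,k$, among admissible sections.
\end{state}

This is~\cite[Statement 3]{BM}, with the endpoints placed at the corners as in the proof given there. Asking for $\sigma^{0_A}(\bt)$ to be minimal at every $\bt$ would only strengthen the hypothesis of Theorem~\ref{thm:PMP}.

A point of $(T^1_k)^*\wh Q$ is a $k$-tuple $\wh{\mathbf p}=(\wh p^{\,1},\dots,\wh p^{\,k})$ of covectors at one point of $\wh Q$. The components of $\wh p^{\,A}$ are written $(p^A_{0_B},p^A_i)$. The Hamiltonians are
\begin{equation}
H_A(\wh{\mathbf p},u)=\langle\wh p^{\,A},\wh X_A\rangle=p^A_{0_A}F(q,u)+\sum_j p^A_jX^j_A(q,u).
\label{eq:H}
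\end{equation}
Let $\omega_A$ be the pullback of the canonical symplectic form from the $A$th copy of $T^*\wh Q$. The $A$th Hamilton equation~\cite[(11)]{BM} is ${\rm i}_{\wh X_A^*}\omega_A=\dd H_A$, with the control held fixed. For a section it consists of the state equation $\partial\wh q/\partial t^A=\wh X_A$ together with
\begin{equation}
\frac{\partial p^A_{0_B}}{\partial t^A}=0,\qquad
\frac{\partial p^A_i}{\partial t^A}=-p^A_{0_A}\frac{\partial F}{\partial q^i}-\sum_j p^A_j\frac{\partial X^j_A}{\partial q^i},
\label{eq:adjoint}
\end{equation}
for $B=1,\dots,k$ and $i=1,\dots,n$.

\begin{remark}\label{Rem:reading}
If Assumption 2 forbade switchings, all controls would be constant, since $\mathbf I$ is connected. This would not affect our proof for $k\geq2$, but it would make the theorem false for $k=1$. Indeed, take $Q=U=\R$, $\dot q=u$, $F=-u^2$ and $q_0=q_f=0$. The only admissible constant control is $u=0$. For $p_0\leq0$, the Hamiltonian $-p_0u^2+pu$ is maximal at $u=0$ only if $p_0=p=0$.
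\end{remark}

\subsection{Averaged perturbation vectors and Pontryagin's Maximum Principle}\label{Sec:PMP}

Perturbations are needed only for $k=1$. Until Theorem~\ref{thm:PMP} we therefore take $k=1$, drop the index $A$ and write $\mathbf I=[0,T]$. Fix an admissible curve $(\wh\sigma,u)$ and put $V=T_{\wh\sigma(T)}\wh Q$.

We use the standard theorem on dependence on initial data~\cite[Section 2.8 and Appendix C]{Sontag}. Let $f$ be smooth and $u$ bounded and measurable, and suppose that a solution of $\dot x=f(x,u(t))$ exists on a compact interval. Then the solutions with nearby initial values exist on that interval and are $C^1$ functions of the initial value, and their derivatives solve the linearized equation. A parameter $\rho$ is covered by adding the equation $\dot\rho=0$.

For $0\leq a\leq b\leq T$, let $\Phi^\rho_{b,a}$ be the evolution map from time $a$ to time $b$ of
\begin{equation}
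\dot x=\rho\,\wh X(x,u(t)).
\label{eq:rho}
\end{equation}
It is $C^1$ in $(\rho,x)$ near $(1,\wh\sigma(a))$. Let $P_t\colon T_{\wh\sigma(t)}\wh Q\to V$ be the differential of $\Phi^1_{T,t}$, which is an isomorphism. For $t\in[0,T]$ and $v\in U$ define vectors in $V$ by
\begin{equation*}
w(t,v)=P_t\,\wh X(\wh\sigma(t),v),\qquad
\xi(t,v)=w(t,v)-\frac1T\int_0^T w(\tau,u(\tau))\,\dd\tau .
\end{equation*}
We call $\xi(t,v)$ an \textbf{averaged perturbation vector}.

In a chart, put $L(t)=\partial_x\wh X(\wh\sigma(t),u(t))$ and $y(t)=\partial_\rho|_{\rho=1}\Phi^\rho_{t,a}(\wh\sigma(a))$. Linearizing~\eqref{eq:rho} gives
\begin{equation}
\dot P_t=-P_tL,\qquad \dot y=Ly+\wh X(\wh\sigma,u),\qquad y(a)=0.
\label{eq:lin}
\end{equation}
Hence $P_ty(t)$ has derivative $w(t,u(t))$, and
\begin{equation}
P_b\,\frac{\partial}{\partial\rho}\Big|_{\rho=1}\Phi^\rho_{b,a}(\wh\sigma(a))=\int_a^b w(t,u(t))\,\dd t.
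\label{eq:drho}
\end{equation}

\begin{prop}\label{prop:E}
Given $(r_1,v_1),\dots,(r_N,v_N)\in[0,T]\times U$, there is a $C^1$ map $E$ from a neighbourhood of $0\in\R^N$ to $\wh Q$ such that
\begin{equation*}
E(0)=\wh\sigma(T),\qquad \frac{\partial E}{\partial s_j}(0)=\xi(r_j,v_j),\quad j=1,\dots,N.
\end{equation*}
Moreover, if all $s_j\geq0$, a control in $\mathcal U$ steers $\wh\sigma(0)$ to $E(s)$ in time exactly $T$.
\end{prop}

\begin{proof}
Relabel so that $r_1\leq\dots\leq r_N$, and let $\Psi^v_s$ be the flow of $\wh X(\cdot,v)$. Put $\rho=1-(s_1+\dots+s_N)/T$ and
\begin{equation*}
E(s)=\Phi^\rho_{T,r_N}\circ\Psi^{v_N}_{s_N}\circ\Phi^\rho_{r_N,r_{N-1}}\circ\dots\circ\Psi^{v_1}_{s_1}\circ\Phi^\rho_{r_1,0}\,(\wh\sigma(0)).
\end{equation*}
For small $s$, with entries of either sign, $\rho$ is positive and $E$ is a composition of $C^1$ maps. Clearly $E(0)=\wh\sigma(T)$.

Differentiate with respect to $s_j$ at $0$. The factor $\Psi^{v_j}_{s_j}$ contributes $w(r_j,v_j)$. By~\eqref{eq:drho}, each factor $\Phi^\rho_{b,a}$ contributes $-\frac1T\int_a^bw(t,u(t))\,\dd t$. The intervals $[a,b]$ partition $[0,T]$, so the sum is $\xi(r_j,v_j)$.

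Finally, $\Phi^\rho_{b,a}$ is the effect of applying the control $\tau\mapsto u(a+\tau/\rho)$ to $\wh X$ for a time $\rho(b-a)$. If $s_j\geq0$, then $\Psi^{v_j}_{s_j}$ is the effect of applying $v_j$ for a time $s_j$. The concatenation of these controls lasts $\rho T+\sum_j s_j=T$ and belongs to $\mathcal U$.
\end{proof}

Let $e=\partial/\partial q^0\in V$ be the direction of increasing cost. Let $K\subset V$ be the convex cone of all finite nonnegative combinations of $e$ and the vectors $\xi(t,v)$.

\begin{prop}\label{prop:K}
If $(\wh\sigma,u)$ solves the extended problem with $k=1$, then $K\neq V$.
\end{prop}

\begin{proof}
Suppose that $K=V$. Expressing the vectors of a basis and their opposites takes only finitely many generators. So there are $\xi_j=\xi(r_j,v_j)$, $j=1,\dots,N$, such that every vector of $V$ is a nonnegative combination of $e,\xi_1,\dots,\xi_N$. Applying this to $-(e+\xi_1+\dots+\xi_N)$ gives
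\begin{equation}
c_1\xi_1+\dots+c_N\xi_N=-c_0\,e,\qquad c_0,c_1,\dots,c_N\geq1.
\label{eq:c}
\end{equation}
Write the map of Proposition~\ref{prop:E} as $E=(E^0,E^Q)$, with values in $\R\times Q$. The vectors $e,\xi_1,\dots,\xi_N$ span $V$ and $e$ projects to zero in $T_{q_f}Q$, so the differential of $E^Q$ at $0$ is onto. By~\eqref{eq:c} its kernel contains $c=(c_1,\dots,c_N)$. The implicit function theorem therefore gives a curve $s(\epsilon)=\epsilon c+o(\epsilon)$ with $E^Q(s(\epsilon))=q_f$.

For small $\epsilon>0$ all $s_j(\epsilon)$ are positive, so $E(s(\epsilon))$ is the endpoint of an admissible curve. By~\eqref{eq:c} its cost is $\sigma^0(T)-c_0\epsilon+o(\epsilon)<\sigma^0(T)$, which contradicts optimality.
\end{proof}

\begin{thm}[$k$-symplectic Pontryagin's Maximum Principle]\label{thm:PMP}
Let $k\geq1$, and let $(\wh\sigma^*,u^*)$ solve the problem in Statement~\ref{State:ext}, with piecewise constant or with bounded measurable controls. Then there is a map $\wh\beta=(\wh\beta^1,\dots,\wh\beta^k)\colon\mathbf I\to(T^1_k)^*\wh Q$ along $\wh\sigma^*$ such that, for every $A$:
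\begin{enumerate}
\item\label{it:ham} $(\wh\beta^A,u^*)$ solves the $A$th Hamilton equation;
\item\label{it:max} $H_A(\wh\beta(\bt),u^*(\bt))=\sup_{v\in U}H_A(\wh\beta(\bt),v)$ for almost every $\bt$;
\item\label{it:const} this supremum equals a constant almost everywhere on $\mathbf I$;
\item\label{it:nonzero} $\wh\beta^A(\bt)\neq0$ in $T^*_{\wh\sigma^*(\bt)}\wh Q$ for every $\bt\in\mathbf I$;
\item\label{it:sign} $\beta^A_{0_1},\dots,\beta^A_{0_k}$ are constant, and $\beta^A_{0_A}\leq0$.
\end{enumerate}
\end{thm}

\begin{proof}
\textit{Case $k\geq2$.} For each $A$ choose $B\neq A$ and set
\begin{equation}
\wh\beta^A(\bt)=\dd q^{0_B}\big|_{\wh\sigma^*(\bt)}.
\label{eq:explicit}
\end{equation}
Its components are constant, with $\beta^A_{0_B}=1$ and $\beta^A_{0_A}=\beta^A_i=0$. This gives~\ref{it:nonzero} and~\ref{it:sign}. Both sides of each equation in~\eqref{eq:adjoint} vanish, which gives~\ref{it:ham}. By~\eqref{eq:H}, $H_A(\wh\beta(\bt),v)=0$ for all $\bt$ and $v$, which gives~\ref{it:max} and~\ref{it:const}.

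\textit{Case $k=1$.} Apply the constructions above to $(\wh\sigma^*,u^*)$. In finite dimension, a convex cone other than the whole space lies in a closed half-space bounded by a hyperplane through the origin~\cite[Corollary 11.7.3]{Rock}. So Proposition~\ref{prop:K} yields a nonzero $\lambda\in V^*$ with $\lambda\leq0$ on $K$. Set $\wh\beta(t)=\lambda\circ P_t$.

Since $P_t$ is invertible, \ref{it:nonzero} holds. By~\eqref{eq:lin} we have $\dd\wh\beta/\dd t=-\wh\beta L$, which is~\eqref{eq:adjoint}, so~\ref{it:ham} holds. In particular $\beta_0$ is constant. Its value at $T$ is $\lambda(e)\leq0$, which proves~\ref{it:sign}.

Since $H(\wh\beta(t),v)=\lambda(w(t,v))$, the inequality $\lambda(\xi(t,v))\leq0$ reads
\begin{equation}
H(\wh\beta(t),v)\leq h:=\frac1T\int_0^TH(\wh\beta(\tau),u^*(\tau))\,\dd\tau
\qquad\text{for all } t\in[0,T],\ v\in U.
\label{eq:mean}
\end{equation}
The function $h-H(\wh\beta(t),u^*(t))$ is thus nonnegative with zero integral, so it vanishes almost everywhere. Together with~\eqref{eq:mean}, this proves~\ref{it:max} and~\ref{it:const}.
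\end{proof}

\begin{remark}
The momenta~\eqref{eq:explicit} are among those that the argument of~\cite{BM} allows. The $A$th cone defined there lies in $\ker\dd q^{0_B}$, so $\dd q^{0_B}$ satisfies the separation inequalities~\cite[(22), (23)]{BM}. Having constant components, these momenta also satisfy the additional equations $\partial p^C/\partial t^A=0$, $C\neq A$, which are used there to determine the Hamiltonian $k$-vector field.
\end{remark}

\begin{remark}\label{Rem:lines}
Let $k\geq2$. Suppose that the restriction of a section to one line in the direction $t^A$ is optimal, between its own endpoints, for the ordinary control problem with data $(X_A,F)$. The case $k=1$ then gives a momentum along that line which satisfies \ref{it:ham}--\ref{it:sign} there and has $(\beta^A_{0_A},\beta^A_1,\dots,\beta^A_n)\neq0$. The next section shows that optimality in the sense of Statement~\ref{State:ext} is not enough for this.
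\end{remark}

\section{Example: A Cauchy--Riemann system with quadratic cost}\label{Sec:Example}

To exclude the momenta~\eqref{eq:explicit} one would replace~\ref{it:nonzero} by
\begin{equation}
(\beta^A_{0_A},\beta^A_1,\dots,\beta^A_n)(\bt)\neq0.
\label{eq:strong}
\end{equation}
We show that the theorem then fails, even under Assumptions 1 and 2.

Take $k=2$, $\mathbf I=[0,1]^2$, $Q=\R^2=\mathbb C$ and $U=\R$. Let $z(u)=\exp((1+\ii)u)$, a logarithmic spiral, and consider
\begin{equation}
\frac{\partial\sigma}{\partial t^1}=z(u),\qquad
\frac{\partial\sigma}{\partial t^2}=\ii\,z(u),\qquad
F=u^2,\qquad q_0=0,\qquad q_f=(1+\ii)z(1).
\label{eq:example}
\end{equation}
Assumption 1 holds because $F$ does not depend on $q$. The section
\begin{equation*}
\wh\sigma^*(\bt)=\big(t^1,\;t^2,\;(t^1+\ii t^2)z(1)\big),\qquad u^*\equiv1,
\end{equation*}
is admissible and has constant control.

\begin{prop}\label{prop:example}
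For either class of controls, $(\wh\sigma^*,u^*)$ solves the extended problem with data~\eqref{eq:example}. Every $\wh\beta$ along $\wh\sigma^*$ that satisfies~\ref{it:max} has $\beta^A_{0_A}=\beta^A_1=\beta^A_2=0$ almost everywhere, for $A=1,2$.
\end{prop}

\begin{proof}
Let $(\sigma,u)$ be any integral section of $\mathbf X$. The Lipschitz map $\sigma$ satisfies the Cauchy--Riemann equation $\partial\sigma/\partial t^2=\ii\,\partial\sigma/\partial t^1$ almost everywhere, hence in the sense of distributions. By Weyl's lemma it is holomorphic in $t^1+\ii t^2$ on the open square.

Its derivative $\sigma'$ equals $z(u)$ almost everywhere, so by continuity it takes all its values in the closed set $z(\R)\cup\{0\}$. This set meets each circle centred at $0$ in one point, so it has empty interior. By the open mapping theorem $\sigma'$ is constant. Since $|z(u)|=\exp u$, the control is constant almost everywhere too.

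The endpoint conditions force $\sigma'=z(1)$ and $u=1$ almost everywhere. Thus $(\wh\sigma^*,u^*)$ is the only admissible section, up to changing the control on a null set, and so it is optimal.

Now fix a point $\bt$ at which~\ref{it:max} holds. There
\begin{equation*}
H_A(\wh\beta(\bt),v)=\beta^A_{0_A}v^2+(\mu\cos v+\nu\sin v)\exp v,
\end{equation*}
where $(\mu,\nu)=(\beta^1_1,\beta^1_2)$ for $A=1$ and $(\mu,\nu)=(\beta^2_2,-\beta^2_1)$ for $A=2$. If $(\mu,\nu)\neq0$, this function of $v$ is unbounded above. Hence $\mu=\nu=0$. The remaining function $\beta^A_{0_A}v^2$ is maximal at $v=1$ only if $\beta^A_{0_A}=0$.
\end{proof}

So in this problem the momenta~\eqref{eq:explicit} are the only ones satisfying Theorem~\ref{thm:PMP}, up to constant factors and null sets. No proof of the theorem can avoid them.

The proof also shows that changing $u^*$ to another value on a thin slab gives a control with no integral section at all. The perturbed sections used in~\cite[Section 2.1]{BM} therefore need not exist when there are several independent variables. Our proof of Theorem~\ref{thm:PMP} does not depend on them.

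\section{Future work}

For $k\geq2$, Theorem~\ref{thm:PMP} does not distinguish optimal sections from the others. By Proposition~\ref{prop:example}, a version with the condition~\eqref{eq:strong} requires further hypotheses or a weaker maximum condition. Remark~\ref{Rem:lines} gives such momenta on each line that is optimal on its own, but the constants in~\ref{it:const} and~\ref{it:sign} may then depend on the line. It would be useful to have checkable conditions on $\mathbf X$ and $F$ under which the lines of an optimal section are optimal and their momenta can be chosen coherently over the whole box.

\end{document}
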